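# k-Anonymity at Face Value: A Square-Root Law for Mixtures of Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen's downcoding attacks show that a minimal $k$-anonymizer can reveal more than its table says. We ask whether giving up minimality helps. How informative can a $k$-anonymous table be if it must reveal almost nothing beyond its face value? We study hierarchical anonymizers on $N$ i.i.d. records with $D$ attributes, all of them quasi-identifiers.

First, suppose the data distribution is a mixture of $T$ product distributions. Every anonymizer that publishes $V$ nats per record leaks a further $\Omega(kV^2/D)$ nats per record, once $V$ exceeds a constant multiple of $\sqrt{D\ln N/k}+\ln(TN)$. The constants are absolute, and the hierarchies are arbitrary. An adversary who knows the distribution, but not the mechanism, can exploit the leak to rule out almost all datasets consistent with the table.

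Second, for i.i.d. attributes with a fixed distribution, hierarchy and $k$, we determine the asymptotically optimal trade-off between published and leaked information. A polynomial-time anonymizer approaches it. As $N,D\to\infty$, the most that can be published with vanishing leak is $\Theta(\min\{D,\sqrt{D\ln N}\})$ nats per record. For uniform attributes and cell suppression, the publishable fraction of cells is the chance-corrected agreement of the best grouping.

## 1 Introduction

A $k$-anonymous table replaces each record by a box shared with at least $k-1$ others [15]. Its users read it as saying that each record lies in its box, and nothing more. We call this reading the table's *face value*.

Cohen [5] showed that face value can badly understate what a table reveals. For certain distributions and hierarchies, every *minimal* anonymizer lets an adversary shrink the boxes, an attack called downcoding. Chhillar et al. [4] obtained related inferences from the greedy choices of the ARX software. Both attacks exploit a mechanism's refusal to hide more than it must.

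**Motivation.** These attacks invite an easy reply: hide a little more than necessary, at random. On independent bits, this does prevent an adversary from naming any hidden cell with certainty. If it also removed the underlying leak, downcoding would be a flaw of particular algorithms. So we ask:

> *How much can a $k$-anonymous table say, if it is to mean only what it says?*

**Contributions.** We split the information in a table into its face value $V$ and an additional leak $L$, both per record. No informative anonymizer has $L=0$ (Observation 3.2). The question is how small $L$ can be.

First, we give an attack that assumes nothing about the mechanism except that it is hierarchical. It works for every mixture of product distributions, with a threshold depending logarithmically on the number of components (Theorem 4.3). For every distribution $U$ on a finite universe and every hierarchical $k$-anonymizer, we prove
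$$V\le C(U)+4\ln N+8\sqrt{D/k}\,\bigl(\sqrt{\ln N}+\sqrt L\bigr),$$
where $C(U)$ is Wyner's common information of the attributes (Theorem 4.4). Thus for fixed $k$, polynomially many components and $D=\omega(\log N)$, publishing $\Omega(D)$ nats per record leaks $\Omega(D)$ more. Random extra hiding does not change this.

Second, we find the optimal trade-off for i.i.d. attributes and fixed $k$ (Theorem 5.1). Insisting on vanishing leak costs only a constant factor in $V$ when $D\to\infty$ with $D=O(\log N)$. It costs an unbounded factor when $D=\omega(\log N)$. Our anonymizer resists downcoding of any constant fraction of rows (Corollary 5.3). This gives one answer to Cohen's question of when downcoding is impossible.

Our attack covers more mechanisms and distributions than downcoding, but its conclusion has a different form. It finds a constraint on the hidden cells of a class, and need not determine any single cell. Our results are theoretical, and we have not optimized the absolute constants.

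**Organization.** Section 2 reviews earlier work, and Section 3 defines face value and leak. Section 4 presents the attack, Section 5 the trade-off, and Section 6 open questions. The longer proofs are in Appendix A.

## 2 Related Work

The closest attacks are those of Cohen [5] and Chhillar et al. [4]. The former needs minimality and specially constructed distributions. The latter needs no knowledge of the distribution, but targets a particular greedy strategy. We adapt its measure of success, the reduction in the set of plausible records. Neither gives a bound for all mechanisms or a matching defense.

Wong et al. [17] introduced minimality attacks. Zhang et al. [20] and Xiao et al. [19] designed anonymizers for adversaries who know the algorithm. Jin et al. [12] call an algorithm safe if knowing it does not change the posterior, which is the idea behind our condition $L=0$. These works protect a separate sensitive column from an adversary who knows the quasi-identifiers. For us, the generalized attributes are themselves the secret.

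In statistics, $L=0$ is *coarsening at random* [11], and some coarsening structures are known not to admit it [10]. Abowd and Schmutte [1] study when analysts may ignore disclosure limitation. Aggarwal [2] showed that $k$-anonymity loses much information in high dimension. The loss we identify is additional: it occurs even where a constant fraction of cells could be published.

Our utility measure is essentially the non-uniform entropy of Gionis and Tassa [9]. Square-root laws are familiar from steganography [13]. Our anonymizer combines the idea of soft covering [18] with random greedy hypergraph matching [16].

## 3 Preliminaries

### 3.1 Notation

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy, $\mathrm{kl}(a,b)$ for relative entropy between coins of bias $a$ and $b$, and $t_+=\max(t,0)$. A dataset $X=(x_1,\dots,x_N)$ has rows drawn i.i.d. from a distribution $U$ on a product of $D$ finite domains.

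### 3.2 k-anonymity

A *hierarchy* on a domain is a tree of subsets. Its root is the domain, each internal node is partitioned by two or more children, and its leaves are singletons. Each attribute has its own hierarchy. A *box* is a product of one node per attribute.

A table $Y=(y_1,\dots,y_N)$ of boxes *generalizes* $X$, written $X\preceq Y$, if $x_n\in y_n$ for all $n$. A *class* is the set of all rows with a given box. Throughout, $N\ge k\ge2$. An *anonymizer* is a possibly randomized map from $X$ to a generalization whose classes all have size at least $k$. We never assume minimality.

### 3.3 Face value

Let $F_Y=\bigotimes_n U(\cdot\mid y_n)$ be the prior conditioned on $X\preceq Y$. Let $P_{X|Y}$ be the true posterior, and put $v(y)=\ln(1/U(y))$.

**Definition 3.1 (Value and leak).** An anonymizer has *value* and *leak*
$$V=\frac1N\,\mathbb E\sum_n v(y_n),\qquad L=\frac1N\,\mathbb E\,\mathrm{KL}(P_{X|Y}\,\|\,F_Y).$$

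Expanding the logarithms gives $I(X;Y)=N(V+L)$. For uniform bits, $V/\ln2$ is the expected number of published cells per row.

**Observation 3.2.** *For every $U$, if $L=0$ then $V=0$.*

*Proof.* Consider only datasets in the support. If $L=0$, Bayes' rule gives a function $f$ with $\Pr[Y\mid X]=f(Y)$ whenever $X\preceq Y$. Let $X$ have all rows equal to $a$, and obtain $X'$ by changing row $n$ to $b$.

A $k$-anonymous generalization of $X'$ shares its $n$th box with another row, so it also generalizes $X$. Since $f$ sums to one over the generalizations of each dataset, every output on $X$ generalizes $X'$. As $n$ and $b$ were arbitrary, every output on $X$ has $U(y_n)=1$ for all $n$. These outputs generalize every dataset and have total weight one, so there are no others. ∎

## 4 Refinement attacks without minimality

### 4.1 Overview

Take uniform bits, $k=2$, and $D\gg\log N$. With high probability, every two records agree in at most $D/2+O(\sqrt{D\log N})$ positions. Suppose a class of two publishes $D/4$ cells. Its remaining $3D/4$ columns must then contain almost $D/2$ disagreements.

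A member of the class can guess that the other member's hidden bits are the opposite of her own. She is right about two thirds of the time or more, where face value predicts one half. This holds however the class and its cells were chosen. The published agreements were taken from a limited supply, so the hidden cells must be short of them.

The general attack needs a measure of agreement that works for unbalanced distributions, deep hierarchies and records from different mixture components.

### 4.2 Definition

**Definition 4.1 (Refinement attack).** For a class $B$ with box $y$ and size $s$, the adversary describes a set $Z_B\subseteq y^s$. It is *correct* if the true records $X_B$ lie in $Z_B$. Its *strength* is $-\ln U(\cdot\mid y)^s(Z_B)$.

Strengths add over classes. Downcoding is the case where $Z_B$ is a product of smaller boxes, possibly up to reordering. The leak limits every such attack.

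**Observation 4.2.** *Suppose an adversary given $Y$ outputs a set $Z$ of datasets, and with probability $\delta$ both $X\in Z$ and $F_Y(Z)\le e^{-\Delta}$. Then $\delta\Delta\le NL+\ln2$.*

*Proof.* If $X$ is redrawn from $F_Y$, the event has probability $\delta'\le e^{-\Delta}$. By data processing, $NL\ge\mathrm{kl}(\delta,\delta')\ge\delta\Delta-\ln2$. ∎

### 4.3 Informative tables enable refinement attacks

Write $U=\sum_{\theta=1}^T\mu(\theta)U_\theta$, where each $U_\theta$ is a product distribution. Every $U$ has such a representation. Both of Cohen's distributions have one with polynomially many components.

**Theorem 4.3.** *Let $0<\beta<1$, $\ell=\ln(N/\beta)$, and*
$$v_0(s)=\ln T+5\ell+8\sqrt{D\ell/s}.$$
*There is an adversary, depending only on $N$, $\beta$, the mixture and the hierarchies, for which the following holds with probability at least $1-4\beta$ over $X$. For every generalization of $X$, and every class with box $y$ and size $s\ge2$, the adversary is correct and has strength at least*
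$$\frac{s^2\,(v(y)-v_0(s))_+^2}{64D}-\ln2.$$

By convexity, on a $k$-anonymous table whose rows have average value $\bar v$, the total strength is at least $kN(\bar v-v_0(k))_+^2/(64D)-(N/k)\ln2$.

In expectation, $\ln T$ can be replaced by something smaller. The *common information* $C(U)$ is the infimum of $I(\theta;x)$ over all such representations [18]. It is at most $\ln T$, and it vanishes for product distributions.

**Theorem 4.4.** *For every $U$, all hierarchies and every anonymizer,*
$$V\le C(U)+4\ln N+8\sqrt{D/k}\,\bigl(\sqrt{\ln N}+\sqrt L\bigr).$$

### 4.4 The adversary

Both theorems rest on one lemma. It estimates the value of a node from samples inside it, without being told the node. Its error does not depend on the hierarchy, the distributions or the number of samples.

**Lemma 4.5.** *Let $p_1,\dots,p_s$, with $s\ge2$, be distributions on a domain with a hierarchy, and let $q(u)=\prod_ip_i(u)$. There is a function $h$ of $s$ symbols with the following property. For every node $y$ with $q(y)>0$, if $x_i\sim p_i(\cdot\mid y)$ independently, then $\xi=h(x_1,\dots,x_s)-\ln(1/q(y))$ satisfies*
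$$\mathbb E\xi=0,\qquad \mathbb Ee^{\lambda\xi}\le e^{16\lambda^2}\quad\text{for all }\lambda\le1/4.$$

For records $x=(x_1,\dots,x_s)$ and components $\theta=(\theta_1,\dots,\theta_s)$, apply the lemma to each column, using the marginals of the $U_{\theta_i}$. Let $S_\theta(x)$ be the sum of the $D$ resulting scores. Call $(\theta,x)$ *typical* if
$$\min_i\mu(\theta_i)\ge\frac{\beta}{TN}\qquad\text{and}\qquad S_\theta(x)\le 8\sqrt{Ds\ell}+4s\ell.$$
The adversary outputs
$$Z_B=\{x\in y^s:\ \Pr[(\theta,x)\text{ is typical}\mid x]\ge1/2\},$$
where each $\theta_i$ is drawn from its posterior given $x_i$. For product data this is a single inequality. For mixtures, the probability can be estimated by sampling.

### 4.5 Examples

**The term $\sqrt{DL/k}$ is needed for every $k$.** Let $k\mid N$, and let the cells be independent bits, each equal to one with probability $1/k$. Use fixed groups of $k$ rows. Publish each all-zero column of a group with probability $t$, and hide everything else.

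With $\alpha=(1-1/k)^k\in[1/4,1/e]$, we get $V=(D/k)\,t\alpha\ln(1/\alpha)$. Bounding relative entropy by $\chi^2$ gives $L\le(D/k)\,t^2\alpha$. Hence $V\ge0.6\sqrt{DL/k}$.

**The term $C(U)$ cannot be dropped.** Choose $m=2^{\Omega(D)}$ binary words so that the smallest box containing any two contains no third. Such frameproof codes [3] exist by a union bound when $m^3(3/4)^D<1$. Let $U$ be uniform on them, and publish the smallest boxes of fixed pairs of rows. Then $V\ge\ln(m/2)=\Omega(D)$ and $L\le\ln2$. Here the face value already gives the records away.

## 5 The optimal trade-off

### 5.1 Characterization

Fix $k$, a domain with at least two symbols, a hierarchy on it, and a distribution $p$ of full support. In this section $U=p^D$, and implied constants may depend on these fixed choices.

Consider laws $\nu$ of a node $y$ and symbols $x_1,\dots,x_k\in y$. We require that $\nu$ be symmetric in the symbols and that each symbol have marginal $p$. Let $\Phi(a,b)$ be the maximum of $\mathbb E_\nu\ln(1/p(y))$ subject to
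$$\mathrm{KL}(\nu_x\|p^k)\le a,\qquad \mathbb E_y\,\mathrm{KL}\bigl(\nu_{x|y}\,\|\,p(\cdot\mid y)^k\bigr)\le b.$$
This is a finite-dimensional convex program. The first constraint limits how unusual a group can be found by searching the dataset. The second limits the leak. Define
$$V^*(\Lambda)=D\,\Phi\!\left(\frac{(k-1)\ln N}{D},\ \frac{k\Lambda}{D}\right).$$

**Theorem 5.1.**

*(a) Every anonymizer with $L\le\Lambda$ has $V\le V^*(\Lambda)$.*

*(b) For every $\eta>0$ there is a constant $c$ with the following property. For any $D=D(N)$ and $\Lambda=\Lambda(N)\ge0$, and all large $N$, some anonymizer has*
$$V\ge(1-\eta)V^*(\Lambda)-c,\qquad L\le\Lambda+c.$$
*If $\Lambda=0$, it has $L=o(1)$. Given an optimizer of $\Phi$, it uses polynomially many real arithmetic and sampling operations.*

The anonymizer weights each set of $k$ rows by how much it resembles $D$ independent samples from $\nu_x$. It selects disjoint sets at random according to these weights, and draws their boxes from $\nu_{y|x}$.

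**Corollary 5.2.** $V^*(\Lambda)=\Theta\bigl(\min\{D,\sqrt{D(\ln N+\Lambda)}\}\bigr)$.

**Corollary 5.3.** *Use the anonymizer with $\Lambda=0$, and fix $\gamma>0$. Every adversary, even one who knows the mechanism, has probability $o(1)$ of outputting a generalization of $X$ that strictly refines $\gamma N$ rows of $Y$. This remains true if rows may be reordered within classes, provided only refinements in classes of bounded size are counted.*

*Proof.* Let $p_0$ be the least mass of a symbol. Under $F_Y$, a strictly refined row is correct with probability at most $1-p_0$. Allowing reordering, a refined class of size $s$ is correct with probability at most $1-p_0^s$. Classes are independent under $F_Y$, as are rows. Apply Observation 4.2 with $\Delta=\Omega(N)$. ∎

The size restriction is natural. In a very large class, the law of large numbers alone tells us that some row has each possible value.

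### 5.2 Example: Cell suppression

Let $p$ be uniform on $A$ symbols, and let each cell be either published or hidden. A random group agrees on a fraction $\alpha=A^{1-k}$ of its columns. Let $\alpha^*$ be the largest number in $[\alpha,1]$ with $\mathrm{kl}(\alpha^*,\alpha)\le(k-1)\ln N/D$.

**Corollary 5.4.** *The optimal published fraction $V^*(\Lambda)/(D\ln A)$ equals $\alpha^*$ when the leak is unconstrained. When $\Lambda=0$ it equals*
$$\kappa=\frac{\alpha^*-\alpha}{1-\alpha}.$$
*For fixed $\eta>0$, publishing an expected fraction $(1+\eta)\kappa$ forces $L=\Omega(\min\{D,\ln N\})$. If $\ln N+\Lambda=o(D)$, the optimal number of published cells per row is*
$$(1+o(1))\sqrt{\frac{2D}{A^{k-1}-1}}\,\Bigl(\sqrt{(k-1)\ln N}+\sqrt{k\Lambda}\Bigr).$$

The ratio $\kappa$ is the classical chance-corrected agreement coefficient [7]. Only agreement beyond chance can be published with vanishing leak. For bits, $k=2$ and $D=\omega(\log N)$, a minimal anonymizer can publish about $D/2$ cells per row. With vanishing leak, the limit is about $\sqrt{2D\ln N}$.

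## 6 Conclusions

For mixtures of polynomially many product distributions in high dimension, abandoning minimality does not make an informative hierarchical table mean what it says. Beyond a square-root threshold, the published cells force a leak about the hidden ones. For i.i.d. attributes and fixed $k$, we have located the threshold and attained it asymptotically.

A small leak is not a privacy guarantee. The published cells may still permit linkage or predicate singling out [6].

Three questions remain. What is the exact trade-off for mixtures? Does the law extend to freely chosen intervals? Can the threshold be attained in time polynomial in $k$ as well as in $N$ and $D$?

## A Deferred Proofs

We use the chain rule, convexity, data processing and Pinsker's inequality [8], together with two other standard facts.

- **Variational inequality.** $\mathbb E_Pf\le\mathrm{KL}(P\|F)+\ln\mathbb E_Fe^f$.
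- **Shearer's inequality** [14]. If $F$ is a product measure and a random set $J$ contains each coordinate with probability $r$, then $\mathbb E_J\mathrm{KL}(P_J\|F_J)\le r\,\mathrm{KL}(P\|F)$.

### A.1 Proof of Lemma 4.5

Ignore nodes with $q=0$. For disjoint nodes $u_j\subseteq y$, Cauchy–Schwarz gives
$$\sum_j\sqrt{q(u_j)/q(y)}\le\sum_j\sqrt{p_1(u_j\mid y)\,p_2(u_j\mid y)}\le1.\tag{1}$$

For the children $c$ of a node $u$, put $r_c=q(c)/q(u)$ and $\sigma(u)=1-\sum_cr_c$. By (1) and $r\ln(1/r)\le2(\sqrt r-r)$, we have $\sum_cr_c\ln(1/r_c)\le2\sigma(u)$. So we can choose $\gamma(u)\in[0,2]$ with
$$\sigma(u)\gamma(u)=\sum_cr_c\ln(1/r_c).$$
Let $\hat u$ be the smallest node containing all the symbols, and define
$$h=\ln(1/q(\hat u))-\gamma(\hat u).$$

**Mean.** Given that all symbols lie in $y$, we have $\hat u=y$ with probability $\sigma(y)$. They all lie in the child $c$ with probability $r_c$. By induction from the leaves,
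$$\mathbb Eh=\sigma(y)\ln\frac1{q(y)}-\sum_cr_c\ln\frac1{r_c}+\sum_cr_c\ln\frac1{q(c)}=\ln\frac1{q(y)}.$$

**Tails.** Let $G=\ln(q(y)/q(\hat u))\ge0$, so that $-2\le\xi\le G$. The maximal nodes $u\subseteq y$ with $q(u)/q(y)\le e^{-t}$ are disjoint. Hence (1) gives $\Pr[G\ge t]\le e^{-t/2}$.

Put $\varphi(t)=e^t-1-t$. Comparing $G/4$ with an exponential variable of mean $1/2$ gives
$$\mathbb E\varphi(|\xi|/4)\le\varphi(1/2)+\mathbb E\varphi(G/4)\le\varphi(1/2)+1/2<1.$$
For $|\lambda|\le1/4$, the power series gives $\varphi(\lambda\xi)\le16\lambda^2\varphi(|\xi|/4)$. Thus $\mathbb Ee^{\lambda\xi}\le1+16\lambda^2$. For $\lambda<-1/4$, we have $e^{\lambda\xi}\le e^{2|\lambda|}\le e^{16\lambda^2}$. ∎

### A.2 Proof of Theorem 4.3

Put $v_\theta(y)=\sum_i\ln(1/U_{\theta_i}(y))$. If $x_i\sim U_{\theta_i}(\cdot\mid y)$ independently, then the columns are independent. Lemma 4.5 gives
$$\mathbb E\exp\bigl(\lambda(S_\theta(x)-v_\theta(y))\bigr)\le e^{16\lambda^2D}\qquad(\lambda\le1/4).\tag{2}$$

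**Correctness.** Generate each row together with its component. Take $y$ in (2) to be the whole universe, and $\lambda=\frac14\min\{1,\sqrt{z/D}\}$. Markov's inequality gives
$$\Pr[S_\theta>8\sqrt{Dz}+4z]\le e^{-z}.$$
With $z=s\ell$, the probability that some set of $s\ge2$ rows exceeds its score threshold is at most $\sum_{s\ge2}\binom Ns(\beta/N)^s\le\beta$. The probability that some row has $\mu(\theta_n)<\beta/(TN)$ is also at most $\beta$.

By Markov's inequality again, except with probability $4\beta$ over $X$, the union of these events has conditional probability at most $1/2$ given $X$. For such $X$, every set of at least two rows passes the adversary's test.

**Strength.** Draw $x\sim U(\cdot\mid y)^s$, and then draw $\theta$ from its posterior. The probability of $Z_B$ is at most twice the probability that $(\theta,x)$ is typical. Given $\theta$, the rows have laws $U_{\theta_i}(\cdot\mid y)$, independently. So (2) gives
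$$\Pr[S_\theta\le v_\theta(y)-t\mid\theta]\le e^{-t^2/(64D)}\qquad(t\ge0).$$
Suppose every $\mu(\theta_i)\ge\beta/(TN)$. Since $U(y)\ge\mu(\theta_i)U_{\theta_i}(y)$, we get $v_\theta(y)\ge s(v(y)-\ln T-\ell)$. This exceeds the score threshold by at least $s(v(y)-v_0(s))$, which proves the bound. ∎

### A.3 Proof of Theorem 4.4

Fix a mixture representation, and let $\Theta$ list the rows' components. Put
$$V'=\frac1N\mathbb E\sum_n\ln\frac1{U_{\theta_n}(y_n)},\qquad S=\sum_{\text{classes }B}S_{\Theta_B}(X_B).$$

**Removing the components.** For each row,
$$\mathbb E\ln\frac{U_{\theta_n}(y_n)}{U(y_n)}\le I(\theta_n;y_n)\le I(\theta_n;x_n).$$
The gap in the first inequality is the expected relative entropy of the true posterior of $\theta_n$ given $y_n$ from the law $\mu(\theta)U_\theta(y_n)/U(y_n)$. The second inequality holds because the mechanism sees only $X$ and the rows are independent. Thus $V\le V'+I(\theta;x)$.

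**The score is large.** Let $F_{Y,\Theta}=\bigotimes_nU_{\theta_n}(\cdot\mid y_n)$. Extending both $P_{X|Y}$ and $F_Y$ by the kernel $P_{\Theta|X}$ preserves their relative entropy. The chain rule therefore gives $\mathbb E\,\mathrm{KL}(P_{X|Y,\Theta}\|F_{Y,\Theta})\le NL$.

There are at most $N/k$ classes, and they are independent under $F_{Y,\Theta}$. By (2) and the variational inequality, for every $\lambda>0$,
$$NV'-\mathbb ES\le NL/\lambda+16\lambda DN/k.$$
Optimizing gives $V'\le\mathbb ES/N+8\sqrt{DL/k}$.

**The score is small.** There are at most $N^N$ partitions of the rows into parts of size at least $k$. For each fixed partition, (2) bounds the moment generating function of its total score by $e^{16\lambda^2DN/k}$. Bound the maximum of the exponentials by their sum, and apply Jensen's inequality. This gives
$$\mathbb ES\le N\ln N/\lambda+16\lambda DN/k\qquad(0<\lambda\le1/4).$$
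Taking $\lambda=\frac14\min\{1,\sqrt{k\ln N/D}\}$ yields $\mathbb ES/N\le4\ln N+8\sqrt{D\ln N/k}$. Combine the three bounds and take the infimum over representations. ∎

### A.4 Proof of Theorem 5.1(a)

Choose a uniform row $n_1$, then distinct uniform classmates $n_2,\dots,n_k$, and a uniform attribute $d$. Let $\nu$ be the law of $(y_{n_1,d},x_{n_1,d},\dots,x_{n_k,d})$. It is symmetric. Its symbol marginals are $p$, because $n_1$ is independent of $X$. Also $V=D\,\mathbb E_\nu\ln(1/p(y))$.

Given $(X,Y)$, each ordered tuple of rows is selected with probability at most $1/N$. Summing over at most $N^k$ tuples, the selected records have density at most $N^{k-1}$ relative to $U^k$. Shearer's inequality over columns and convexity give $\mathrm{KL}(\nu_x\|p^k)\le(k-1)\ln N/D$.

Given $Y$, the selected cells are chosen independently of $X$, and each of the $ND$ cells is selected with probability $k/(ND)$. The measure $F_Y$ is a product over cells. Shearer's inequality bounds the expected relative entropy on the selected cells by $kL/D$. By convexity, the bound persists when we condition only on the selected node. So $\nu$ is feasible. ∎

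### A.5 A grouping lemma

**Lemma A.1.** *Fix $k$, $\varepsilon>0$ and $\tau>0$, and let $n\to\infty$. Let $Q$ be a symmetric law of $k$ records, each with marginal $U$, where $Q$ and $U$ may depend on $n$. Let $W_j$ be the density of its $j$-record marginal relative to $U^j$. Suppose*
$$Q[W_j>n^{j-1-\varepsilon}]=o(1)\qquad(2\le j\le k).$$
*Put $\pi(t)=(1+(k-1)t)^{-1/(k-1)}$. There is an algorithm which, on $X\sim U^n$, selects a family $\mathcal M$ of disjoint $k$-sets of rows such that:*

1. *$k\,\mathbb E|\mathcal M|=(1-\pi(\tau)+o(1))\,n$.*
2. *$\mathbb E\,\mathrm{KL}(P_{X|\mathcal M}\|Q^{\mathcal M})=o(n)$. Here $Q^{\mathcal M}$ gives each selected set law $Q$ and each other row law $U$, independently.*
3. *$\mathbb E\sum_{B\in\mathcal M}f(X_B)\le\tau(n/k)\,\mathbb E_Qf$ for every $f\ge0$.*

*Proof.* **The algorithm.** Let $K=\binom{n-1}{k-1}$. For a $k$-set $B$, put $w'_B=W_k(X_B)/K$ if every $J\subseteq B$ with $|J|\ge2$ has $W_{|J|}(X_J)\le n^{|J|-1-\varepsilon}$. Otherwise put $w'_B=0$.

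Let $r'_i=\sum_{B\ni i}w'_B$. Put $w_B=w'_B$ if all $i\in B$ have $r'_i\le2$, and $w_B=0$ otherwise.

Initially all rows are *free*. Until time $\tau$, select each set $B$ of free rows at rate $w_B$. Its rows then cease to be free. Property 3 follows from $\Pr[B\in\mathcal M\mid X]\le\tau W_k(X_B)/K$.

**Initial rates.** Let $\Xi=\sum_{|B\cap B'|\ge2}w'_Bw'_{B'}$, summed over ordered pairs. If $|B\cap B'|=j\ge2$, integrating out the rows of $B'\setminus B$ gives
$$\mathbb E[w'_Bw'_{B'}]\le n^{j-1-\varepsilon}/K^2.$$
There are $O(n^{2k-j})$ such pairs, so $\mathbb E\Xi=O(n^{1-\varepsilon})$. If $j=1$, the expectation is at most $1/K^2$.

Hence $\sum_i\mathbb E(r'_i)^2\le n+k\,\mathbb E\Xi$. By hypothesis $\mathbb Er'_i=1-o(1)$, so $\sum_i\mathbb E(r'_i-1)^2=o(n)$.

The weight removed in passing to $w$ is at most $\sum_{i:\,r'_i>2}r'_i\le2\sum_i(r'_i-1)^2$. Thus the rates $r_i(0)=\sum_{B\ni i}w_B$ lie in $[0,2]$ and satisfy $\sum_i\mathbb E(r_i(0)-1)^2=o(n)$.

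**Evolution.** In this step, sums range over free rows and free sets. At time $t$, put
$$r_i=\sum_{B\ni i}w_B,\qquad g=\pi^{k-1},\qquad\delta_i=r_i-g,\qquad\Psi=\sum_i\delta_i^2.$$
Note that $g'=-(k-1)g^2$ and $\pi'=-g\pi$.

Selecting $B'$ removes its rows from $\Psi$, which can only lower $\Psi$. For each $i\notin B'$, it lowers $r_i$ by some amount $\Delta_{i,B'}$. We have
$$\sum_{B'\not\ni i}w_{B'}\Delta_{i,B'}=\sum_{B\ni i}w_B\sum_{j\in B\setminus\{i\}}r_j-e_i,$$
where $e_i\ge0$ and $\sum_ie_i\le k^2\Xi$. Indeed, the two sums count a pair $(B,B')$ equally unless $|B\cap B'|\ge2$.

Put $c_{ij}=\sum_{B\ni i,j}w_B$. Since $\Delta_{i,B'}\le\sum_{j\in B'}c_{ij}$,
$$\sum_i\sum_{B'\not\ni i}w_{B'}\Delta_{i,B'}^2\le2k\sum_{i\ne j}c_{ij}^2\le2k^3\Xi.$$
Substituting $r_j=g+\delta_j$ and using $|\delta_i|\le2$, the drift of $\Psi$ is at most
$$-2(k-1)g\Psi-2\sum_Bw_B\sum_{i\ne j\in B}\delta_i\delta_j+O(\Xi).$$
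Now $-\sum_{i\ne j\in B}\delta_i\delta_j\le\sum_{i\in B}\delta_i^2$ and $r_i\le2$. So the drift is at most $4\Psi+O(\Xi)$. By Grönwall's inequality, $\mathbb E\Psi=o(n)$ uniformly on $[0,\tau]$.

The number $n_t$ of free rows falls by $k$ at rate $R_t=(gn_t+\sum_i\delta_i)/k\le2n/k$. Therefore
$$\frac d{dt}\mathbb E(n_t-n\pi)^2\le2n\,\mathbb E\Bigl|\sum_i\delta_i\Bigr|+2kn=o(n^2).$$
Thus $n_t/n\to\pi(t)$ in mean square, uniformly on $[0,\tau]$. This proves property 1.

**Relative entropy.** Consider a reference process that ignores $X$ and selects every free $k$-set at rate $1/K$. Its total rate is
$$R^0_t=\binom{n_t}k\Big/K\le(n/k)(n_t/n)^k.$$
Given $X$, any history that the real process can produce has likelihood ratio
$$\prod_{B\in\mathcal M}W_k(X_B)\cdot\exp\int_0^\tau(R^0_t-R_t)\,dt$$
relative to the reference process.

Compare the real joint law of data and history with the following one: run the reference process, then draw $X\sim Q^{\mathcal M}$. The products of $W_k$ cancel, so the relative entropy is $\mathbb E\int_0^\tau(R^0_t-R_t)\,dt$, with the expectation taken under the real law. We have
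$$\mathbb E\int_0^\tau R^0_t\,dt\le\frac nk\int_0^\tau\pi^k\,dt+o(n)=\frac nk(1-\pi(\tau))+o(n).$$
Also $\mathbb E\int_0^\tau R_t\,dt=\mathbb E|\mathcal M|$. By property 1, the relative entropy is $o(n)$. Data processing and the chain rule give property 2. ∎

### A.6 Proof of Theorem 5.1(b)

Assume $\eta<1$. Put $\varepsilon=\eta/3$, and fix $\tau$ with $\pi(\tau)\le\varepsilon$. The *trivial law* has $y$ equal to the root and $x\sim p^k$. Let $\nu$ mix an optimizer, with weight $1-\varepsilon$, and the trivial law, with weight $\varepsilon$. By convexity, $\nu$ meets both constraints with their budgets multiplied by $1-\varepsilon$. Its objective is $(1-\varepsilon)\Phi$.

We use one elementary bound. If a density $f=dP/dF$ is bounded by a constant, then
$$\mathbb E_P(\ln f)^2=O(\mathrm{KL}(P\|F)).\tag{3}$$
This holds because $f\ln^2f/(f\ln f-f+1)$ is bounded on bounded intervals. Every one-column density below is at most $p_0^{-k}$.

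**Grouping.** Let $Q=\nu_x^{\otimes D}$. Let $\kappa_j$ be the relative entropy of the first $j$ symbols of $\nu$ from $p^j$. Then $\kappa_1=0$. The increments $\kappa_j-\kappa_{j-1}=I(x_j;x_1,\dots,x_{j-1})$ are nondecreasing, by symmetry. Hence
$$\mathbb E_Q\ln W_j=D\kappa_j\le\frac{j-1}{k-1}D\kappa_k\le(1-\varepsilon)(j-1)\ln N.$$
By (3), the variance of $\ln W_j$ is $O(\ln N)$. Chebyshev's inequality verifies the hypothesis of Lemma A.1, with $n=N-k$ and $\varepsilon/2$ in place of $\varepsilon$.

Run the lemma's algorithm on the first $N-k$ rows. For each selected group and each column, draw a node from $\nu_{y|x}$, independently. Fully suppress all other rows. There are at least $k$ of them, so the output is $k$-anonymous. The algorithm computes $O(N^k)$ weights and makes at most $N/k$ selections, so it takes polynomially many operations.

**Value.** Under $\nu^{\otimes D}$, a group's box has mean value $m=(1-\varepsilon)V^*(\Lambda)$. Its variance is $O(m)$, since the value is a sum of independent, bounded, nonnegative terms. Apply property 3 to the expected absolute deviation given the group's records. With property 1, this gives
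$$V\ge(1-\varepsilon-o(1))\,m-O(\sqrt m)\ge(1-\eta)V^*(\Lambda)-c.$$

**Leak.** Let $Y^+$ consist of $\mathcal M$ and the groups' boxes. It determines $Y$. Let $Q^+$ be the law that would result for $X$ given $Y^+$ if the data had law $Q^{\mathcal M}$. Boxes are drawn by the same kernel in both experiments. Property 2 and the chain rule therefore give $\mathbb E\,\mathrm{KL}(P_{X|Y^+}\|Q^+)=o(N)$. By convexity,
$$NL\le\mathbb E\,\mathrm{KL}(P_{X|Y^+}\|F_Y)=o(N)+\mathbb E\sum_{B\in\mathcal M}\Gamma_B,$$
where
$$\Gamma_B=\sum_d\ln\frac{\nu(X_{B,d}\mid y_{B,d})}{p(\cdot\mid y_{B,d})^k(X_{B,d})}.$$
Under $\nu^{\otimes D}$, the mean of $\Gamma_B$ is some $m'\in[0,(1-\varepsilon)k\Lambda]$. By (3), its variance is $O(m')$. Applying property 3 as before gives
$$L\le(1-\varepsilon)\Lambda+O(\sqrt\Lambda)+o(1).$$
This is at most $\Lambda+c$, and it is $o(1)$ when $\Lambda=0$. ∎

### A.7 Proofs of Corollaries 5.2 and 5.4

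**Corollary 5.2.** We show that $\Phi(a,b)=\Theta(\min\{1,\sqrt a+\sqrt b\})$. Clearly $\Phi\le\ln(1/p_0)$.

Take $h$ from Lemma 4.5 with $s=k$ and all $p_i=p$. It is bounded. Its mean is $0$ under $p^k$, and $k\ln(1/p(y))$ under $p(\cdot\mid y)^k$. Pinsker's inequality, applied to each constraint, gives $k\Phi=O(\sqrt a+\sqrt b)$.

For the lower bound we use two laws, each with objective $\Omega(t)$ for $t\in[0,1]$.

- With probability $t$, draw one symbol from $p$, repeat it $k$ times and publish it. Otherwise use the trivial law. This has $b=0$ and $a=O(t^2)$.
- Draw $x\sim p^k$. If the symbols agree, publish them with probability $t$. Otherwise publish the root. This has $a=0$ and $b=O(t^2)$.

Both estimates follow from $\mathrm{KL}\le\chi^2$. ∎

**Corollary 5.4.** Let $\rho$ be the probability that $\nu$ publishes the column. Let $\alpha_0$ be the probability of agreement given that the column is hidden. The overall probability of agreement is $\alpha_1=\rho+(1-\rho)\alpha_0$. By data processing, feasibility requires
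$$\mathrm{kl}(\alpha_1,\alpha)\le a,\qquad(1-\rho)\,\mathrm{kl}(\alpha_0,\alpha)\le b.$$
These conditions also suffice: make $\nu$ uniform within the constant tuples and within the nonconstant tuples.

With $b$ unconstrained, the optimum has $\alpha_0=0$ and $\rho=\alpha^*$. With $b=0$, it has $\alpha_0=\alpha$ and $\rho=\kappa$.

Pinsker's inequality gives $(1-\rho)|\alpha_0-\alpha|\le\sqrt{b/2}$. Hence $\rho(1-\alpha)\le\alpha^*-\alpha+\sqrt{b/2}$. By Theorem 5.1(a), publishing a fraction $(1+\eta)\kappa$ therefore requires
$$L\ge2\eta^2D(\alpha^*-\alpha)^2/k=\Omega(\min\{D,\ln N\}).$$

Finally, let $a,b\to0$. Then $\rho\le\alpha_1\to\alpha<1$, so $\alpha_0\to\alpha$ and $\rho\to0$. Use $\mathrm{kl}(\alpha+t,\alpha)\sim t^2/(2\alpha(1-\alpha))$ in both constraints. Maximizing $\rho=(\alpha_1-\alpha_0)/(1-\alpha_0)$ gives
$$\rho\sim\sqrt{\frac{2\alpha}{1-\alpha}}\,(\sqrt a+\sqrt b).$$
Substitute $a=(k-1)\ln N/D$ and $b=k\Lambda/D$, and multiply by $D$. ∎
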